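# EXACT CONSTRAINT CONDITIONS FOR WELL-POSEDNESS OF VECTOR QUASIEQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the constraint maps for which all weak or strong vector quasiequilibrium problems of a given class are well-posed under perturbations, existence of solutions aside. For cone upper semicontinuous data, the sufficient conditions of Anh, Khanh, Van and Yao become necessary once lower semicontinuity is required only along feasible points. We then consider Banach spaces, first countable parameter spaces, convex constraint sets, and bifunctions that are convex in the second variable on the whole space and satisfy mild one-sided continuity conditions. Here lower semicontinuity gives way to a strictly weaker tangential property, which is again exact. For reflexive spaces, bounded feasible sets and bifunctions of class $(S)_+$, we also remove compactness and characterize norm convergence. In both convex settings it suffices to test scalar quasioptimization problems with parameter-free objectives.

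*Mathematics Subject Classification*: 49K40, 90C31, 47J20.

*Key words and phrases*: Well-posedness under perturbations, Vector quasiequilibrium problems, Quasioptimization, Tangential lower semicontinuity.

## 1. INTRODUCTION

Hadamard's notion of well-posedness concerns the dependence of solutions on the data, and Tikhonov's concerns the convergence of approximate solutions. Zolezzi [17] combined them by asking that approximate solutions of nearby problems cluster at solutions of the original one. Anh, Khanh, Van and Yao [5, Theorems 3.1 and 3.2] established this property for solvable weak and strong vector quasiequilibrium problems under three hypotheses. The bifunction is cone upper semicontinuous (quasiupper semicontinuous, in the strong case) in all variables jointly. The feasible set is compact and upper semicontinuous at the nominal parameter. The map $K_2$, which supplies the test points, is lower semicontinuous.

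Later papers relaxed the semicontinuity of scalar bifunctions to level closedness and pseudocontinuity [3, 4], and allowed moving cones [2]. For monotone or pseudomonotone quasivariational problems, continuity of the constraints in the sense of Mosco [14] is the usual tool [7, 10, 11, 12]. Recent stability results for parametric optimization also use inner limits of the feasible sets [9]. The sufficient conditions known to us thus keep a form of lower semicontinuity of the constraints, or are stated in terms of the approximate solution sets themselves. A converse is classical for convex sets that do not depend on the unknown: in Hilbert spaces, Mosco convergence is equivalent to convergence of the projections (see [6]). For quasiequilibria we know of no such converse.

In this paper we ask which constraints make *every* problem of a class well-posed whenever it is solvable. The question is modelled on the search for weakest constraint qualifications, as in [1]. Necessity therefore always refers to a class of bifunctions, not to a single one.

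Section 2 introduces a tangential limit for convex sets with marked points. In Section 3 we first sharpen the theorems of [5] to equivalences, in their original generality (Theorem 3.1). This shows that substantial progress needs more structure. We then consider problems in Banach spaces with convex constraint sets, bifunctions convex in the test variable, and a countable base at the nominal parameter. For a class of such bifunctions that need not be jointly semicontinuous, the exact replacement for lower semicontinuity is a strictly weaker tangential condition (Theorem 3.2). Section 4 treats the same setting in reflexive spaces, with bounded feasible sets and bifunctions of class $(S)_+$. It gives an exact condition for norm convergence that involves no compactness (Theorem 4.1). Section 5 applies this to functional constraints whose feasible sets need not be weakly closed.

Throughout, $Y\ne\{0\}$ is a real Hausdorff topological vector space, $C\subseteq Y$ is a closed convex pointed solid cone, and $e\in\operatorname{int}C$. We write $u\le v$ for $v-u\in C$. To treat both problems together, we put
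$$P=-\operatorname{int}C\quad\text{(weak problem)},\qquad P=Y\setminus C\quad\text{(strong problem)}.$$
In either case $P$ is open and stable under positive multiples, $te\in P$ if and only if $t<0$, and
$$u\le v,\ v\in P\ \Longrightarrow\ u\in P.$$

A map $h$ into $Y$ is *$C$-usc* at $a$ if, for each $\delta>0$, $h\le h(a)+\delta e$ near $a$. It is *$C$-lsc* if $-h$ is $C$-usc. Following [5], $h$ is *$C$-qusc* at $a$ if $h(a)\not\ge b$ implies $h\not\ge b$ near $a$, and *$C$-qlsc* if all sets $\{h\le b\}$ are closed. Convexity of $h$ refers to the order $\le$. In a Banach space, $\rightharpoonup$ denotes weak convergence, $B(v,r)$ an open ball, and $d(M,N)=\inf\{\|u-v\|:u\in M,\ v\in N\}$.

## 2. TANGENTIAL LIMITS OF CONVEX SETS

In this section $X$ is a real Banach space, the sets $M_n\subseteq X$ are convex, $x_n\in M_n$ and $x_n\rightharpoonup x$.

**Definition 2.1.** The *tangential limit* $\operatorname{Tl}(M_n,x_n)$ is the set of all $y\in X$ such that
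$$\inf_{0<s\le1}\ \frac1s\,\liminf_{n\to\infty}\ d\big(M_n,\ (1-s)[x,x_n]+sy\big)=0 .$$

Taking $s=1$, we see that $y\in\operatorname{Tl}(M_n,x_n)$ whenever $d(y,M_n)\to0$. The tangential limit may be much larger. For instance, it is all of $X$ if $B(x_n,r)\subseteq M_n$ for a fixed $r>0$.

The first proposition shows that approximate optimality can be tested at points of the tangential limit.

**Proposition 2.1.** *Let $h_n:X\to Y$ be convex and $C$-qlsc, with $h_n(x_n)=0$. Assume that*

(i) *for each $v\in X$ there is $k$ with $h_n(v)\le ke$ for all $n$;*

(ii) *for each $\delta>0$, $h_n(x)\le\delta e$ for all large $n$;*

(iii) *$h_n(v)+\varepsilon_ne\notin P$ for all $v\in M_n$, where $\varepsilon_n\to0$.*

*If $z\in X$ and $\varepsilon>0$ satisfy $h_n(z)+\varepsilon e\in P$ for all $n$, then $z\notin\operatorname{Tl}(M_n,x_n)$.*

*Proof.* The sets $W_k=\{v:h_n(v)\le ke\text{ for all }n\}$, $k\ge1$, are closed and convex, and they increase to $X$. By Baire's theorem, some $W_k$ contains a ball $B(v_0,2r)$. Enlarge $k$ so that $2z-v_0\in W_k$. Then $B(z,r)\subseteq W_k$. Fix $t\in(0,1)$ with $tk<(1-t)\varepsilon$.

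Suppose that $z\in\operatorname{Tl}(M_n,x_n)$. Then there is $s\in(0,1]$ such that, for infinitely many $n$, $M_n$ contains a point
$$v_n=(1-s)b_n+s(z+tw_n),\qquad b_n\in[x,x_n],\quad\|w_n\|<r .$$
Put $\delta=\frac s2\big((1-t)\varepsilon-tk\big)>0$. For large $n$ we have $\varepsilon_n\le\delta$ and, by (ii) and convexity, $h_n(b_n)\le\delta e$. Since $z+tw_n=(1-t)z+t(z+w_n)$, it follows that
$$h_n(v_n)+\varepsilon_ne\le s(1-t)h_n(z)+(stk+2\delta)e=s(1-t)\big(h_n(z)+\varepsilon e\big)\in P .$$
This contradicts (iii). ■

For the converse we need approximate normals to the sets $M_n$ that hardly interact with each other.

**Proposition 2.2.** *Let $y\notin\operatorname{Tl}(M_n,x_n)$. After passing to a subsequence, there are $\varepsilon>0$ and $\ell_n\in X^*$, $\|\ell_n\|=1$, such that*

(i) $\ell_n(y-x_n)\le-\varepsilon$;

(ii) $\mu_n:=\inf_{v\in M_n}\ell_n(v-x_n)\to0$ *and* $\gamma_n:=\max\{0,\ell_n(x-x_n)\}\to0$;

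(iii) $|\ell_m(x_n-x)|\le2^{-n}\varepsilon$ *whenever* $m\ne n$.

*Proof.* Take $\varepsilon>0$ smaller than the infimum in Definition 2.1, and put $s_n=1/(n+1)$. After passing to a subsequence,
$$d\big(M_n,(1-s_n)[x,x_n]+s_ny\big)\ge s_n\varepsilon\quad\text{for all }n .$$
Separation yields $\ell_n$ of norm one with
$$\inf_{M_n}\ell_n\ge\max_{b\in[x,x_n]}\ell_n\big((1-s_n)b+s_ny\big)+s_n\varepsilon .$$
Subtracting $\ell_n(x_n)$ and using $x_n\in M_n$, we get
$$0\ge\mu_n\ge(1-s_n)\gamma_n+s_n\big(\ell_n(y-x_n)+\varepsilon\big).$$
This gives (i) and, since $\{x_n\}$ is bounded, (ii). Both properties persist in subsequences.

Put $u_n=x_n-x$. By a diagonal argument we may assume that $\lim_m\ell_m(u_n)$ exists for each $n$. This limit equals $\ell(u_n)$, where $\ell$ is a weak* cluster point of $\{\ell_m\}$. Choose $n_1<n_2<\cdots$ inductively so that, for all $j<k$,
$$|\ell(u_{n_k})|<2^{-k}\varepsilon,\qquad|\ell_{n_j}(u_{n_k})|<2^{-k}\varepsilon,\qquad|\ell_{n_k}(u_{n_j})|<2^{-j}\varepsilon,$$
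the first inequality being required also for $k=1$. The first two can be met because $u_n\rightharpoonup0$. The third can be met because $\ell_m(u_{n_j})\to\ell(u_{n_j})$. This subsequence satisfies (iii). ■

Let $\mathcal J$ be the set of functions $\|\cdot\|^2+h$, where $h:X\to\mathbb R$ is convex and Lipschitz. For $a\in X$, fix a subgradient $j_a$ of $\|\cdot\|^2$ at $a$, so that $\|j_a\|=2\|a\|$. The Bregman distance
$$D_a(v)=\|v\|^2-\|a\|^2-j_a(v-a)$$
belongs to $\mathcal J$, is nonnegative, and vanishes at $a$. We say that $\{x_n\}$ is *minimizing for $J$* if $J(x_n)-\inf_{M_n}J\to0$.

**Proposition 2.3.** *Let $y\notin\operatorname{Tl}(M_n,x_n)$.*

(i) *If $y\ne x$, then some subsequence of $\{x_n\}$ is minimizing for a convex Lipschitz function $J$ with $J(y)<J(x)$.*

(ii) *If $y\neq x$ and $\|x_n-x\|\to0$, the same holds with some $J\in\mathcal J$.*

(iii) *If $y=x$, then some subsequence with $\inf_n\|x_n-x\|>0$ is minimizing for a function $J\in\mathcal J$.*

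*Proof.* We use the subsequence and the notation of Proposition 2.2.

(i) Choose $\theta\in X^*$ with $\theta(y-x)<0$, and put
$$J(v)=\max\Big\{\theta(v-x),\ \sup_m\big(\ell_m(v-x_m)-\gamma_m\big)\Big\}.$$
Then $J$ is convex and Lipschitz, $J(x)=0$ and $J(y)<0$. For $m\ne n$,
$$\ell_m(x_n-x_m)-\gamma_m\le\ell_m(x_n-x)\le2^{-n}\varepsilon,$$
while the term with $m=n$ is nonpositive. Hence $\limsup_n J(x_n)\le0$. On $M_n$ we have $J\ge\mu_n-\gamma_n$, and the right-hand side tends to $0$. So $\{x_n\}$ is minimizing for $J$.

(ii) Replace this $J$ by $\kappa J+D_x$, with $\kappa>0$ so large that $\kappa J(y)+D_x(y)<0$. The sequence remains minimizing, since $D_x\ge0$ and $D_x(x_n)\to0$.

(iii) Now $\ell_n(x-x_n)\le-\varepsilon$, so $\|x_n-x\|\ge\varepsilon$. Choose $\kappa>0$ with $D_{x_m}(x_n)\le\kappa\varepsilon/2$ for all $m,n$, and put
$$J(v)=\sup_m\big(D_{x_m}(v)+\kappa\,\ell_m(v-x_m)\big).$$
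The function $J-\|\cdot\|^2$ is a supremum of affine functions with bounded coefficients, so $J\in\mathcal J$. For $m\ne n$,
$$\ell_m(x_n-x_m)=\ell_m(x_n-x)+\ell_m(x-x_m)\le-\varepsilon/2 .$$
Therefore $J(x_n)=0$. Finally, $J\ge\kappa\mu_n$ on $M_n$. ■

## 3. EXACT CONDITIONS FOR QUASIEQUILIBRIUM PROBLEMS

Let $A$ and $\Lambda$ be Hausdorff spaces, $\bar\lambda\in\Lambda$, $K_1,K_2:A\times\Lambda\to2^A$ and $f:A\times A\times\Lambda\to Y$. We consider the family

(QEP$_\lambda$) Find $x\in K_1(x,\lambda)$ such that $f(x,y,\lambda)\notin P$ for all $y\in K_2(x,\lambda)$.

The nominal problem (QEP) corresponds to $\bar\lambda$. According to the choice of $P$, it is the weak problem (WQEP) or the strong problem (SQEP) of [5]. For $\varepsilon\ge0$ put
$$E(\lambda)=\{x:x\in K_1(x,\lambda)\},\qquad\Gamma=\{(x,\lambda):x\in E(\lambda)\},$$
$$\Pi(\lambda,\varepsilon)=\{x\in E(\lambda):f(x,y,\lambda)+\varepsilon e\notin P\ \text{ for all }y\in K_2(x,\lambda)\},\qquad S=\Pi(\bar\lambda,0).$$

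**Definition 3.1.** A net $x_\alpha\in\Pi(\lambda_\alpha,\varepsilon_\alpha)$ with $\lambda_\alpha\to\bar\lambda$ and $\varepsilon_\alpha\to0$ is *asymptotically solving*. (QEP) is *conditionally well-posed* if every such net has a subnet converging to a point of $S$. It is *well-posed under perturbations* if, in addition, $S\ne\emptyset$.

**Remark 3.1.** (i) The errors in [5] are vectors $e_\alpha\in\operatorname{int}C$ tending to $0$. This gives the same notion. Indeed, $e_\alpha\le\varepsilon_\alpha e$ with $\varepsilon_\alpha=\min\{t:e_\alpha\le te\}\to0$. Conversely, zero errors can be avoided by using $\varepsilon_\alpha+1/k$ on the product index set.

(ii) If (QEP) is conditionally well-posed and $S$ is a singleton, every asymptotically solving net converges. So the results below also give unique well-posedness.

(iii) The condition

(E) $E$ is upper semicontinuous at $\bar\lambda$ and $E(\bar\lambda)$ is compact

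holds if and only if every net $x_\alpha\in E(\lambda_\alpha)$ with $\lambda_\alpha\to\bar\lambda$ clusters at a point of $E(\bar\lambda)$. In other words, (E) is conditional well-posedness for $f=0$. It holds when $A$ is compact and $K_1$ is closed-valued and upper semicontinuous in $A\times\{\bar\lambda\}$.

We begin with the classes considered in [5]. The sufficiency argument is that of [5], restricted to $\Gamma$.

**Theorem 3.1.** *The following are equivalent.*

(a) *(E) holds, and the restriction of $K_2$ to $\Gamma$ is lower semicontinuous in $E(\bar\lambda)\times\{\bar\lambda\}$.*

(b) *(WQEP) is conditionally well-posed for every $f$ that is $C$-usc in $A\times A\times\{\bar\lambda\}$.*

(c) *(SQEP) is conditionally well-posed for every $f$ that is $C$-qusc in $A\times A\times\{\bar\lambda\}$.*

*Proof.* Assume (a). An asymptotically solving net has a subnet $x_\alpha\to x\in E(\bar\lambda)$. Suppose that $f(x,y,\bar\lambda)\in P$ for some $y\in K_2(x,\bar\lambda)$. In both (b) and (c) there are $\varepsilon>0$ and neighborhoods $N$ of $(x,\bar\lambda)$ and $V$ of $y$ such that $f(x',y',\lambda)+\varepsilon e\in P$ for $(x',\lambda)\in N$ and $y'\in V$. Eventually $(x_\alpha,\lambda_\alpha)\in N$, $\varepsilon_\alpha\le\varepsilon$, and $K_2(x_\alpha,\lambda_\alpha)$ meets $V$. This is impossible, so $x\in S$.

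Assume (b) or (c). Taking $f=0$ gives (E). If the lower semicontinuity fails at $(x,\bar\lambda)$, there are an open set $V$ meeting $K_2(x,\bar\lambda)$ and a net $(x_\alpha,\lambda_\alpha)\to(x,\bar\lambda)$ in $\Gamma$ with $K_2(x_\alpha,\lambda_\alpha)\cap V=\emptyset$. Let $f=-e$ on $A\times V\times\Lambda$ and $f=0$ elsewhere. Then $f$ is $C$-usc and $C$-qusc, and $x_\alpha\in\Pi(\lambda_\alpha,0)$. But $x\notin S$, a contradiction. ■

The last bifunction is not convex in $y$, and convexity changes the answer. From now on we assume

**(H)** $A=X$ is a real Banach space and $\bar\lambda$ has a decreasing countable base of neighborhoods $N_k$. For $(x,\lambda)\in\Gamma$, the set $K_2(x,\lambda)$ is convex and contains $x$.

This covers convex-valued $K_1=K_2$, with empty values allowed. In this section $X$ carries either its norm topology or its weak topology, denoted by $\tau$. Condition (E) and well-posedness refer to $\tau$. For a sequence $(x_n,\lambda_n)\in\Gamma$ we write
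$$M_n=K_2(x_n,\lambda_n),\qquad f_n=f(x_n,\cdot,\lambda_n).$$

**Definition 3.2.** $K_2$ is *tangentially lower semicontinuous* if
$$K_2(x,\bar\lambda)\setminus\{x\}\subseteq\operatorname{Tl}(M_n,x_n)$$
for every sequence $(x_n,\lambda_n)\in\Gamma$ that $\tau$-converges to a point $(x,\bar\lambda)\in\Gamma$.

**Definition 3.3.** The bifunction $f$ is *admissible* if

(F1) $f(x,x,\lambda)=0$, and $f(x,\cdot,\lambda)$ is convex and $C$-qlsc on $X$ for the norm topology;

and if, for every sequence $(x_n,\lambda_n)\in\Gamma$ that $\tau$-converges to some $(x,\bar\lambda)$,

(F2) the maps $h_n=f_n$ satisfy (i) and (ii) of Proposition 2.1;

(F3) whenever $f(x,y,\bar\lambda)\in P$, there are $z\in(x,y]$ and $\varepsilon>0$ with $f_n(z)+\varepsilon e\in P$ for infinitely many $n$.

Two standard kinds of bifunctions are admissible. The second is handled by Minty's device [13].

**Proposition 3.1.** *Let (F1) hold. Then $f$ is admissible under either of the following conditions.*

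(i) *For each fixed $v$, $f(\cdot,v,\cdot)$ is sequentially $C$-usc in $X\times\{\bar\lambda\}$ for $\tau$.*

(ii) *$f(x,y,\lambda)+f(y,x,\lambda)\le0$ for all $x,y,\lambda$; each $f(v,\cdot,\cdot)$ is sequentially $C$-lsc in $X\times\{\bar\lambda\}$ for $\tau$; and each map $t\mapsto f(x+t(y-x),y,\bar\lambda)$, $t\in[0,1]$, is $C$-usc at $0$.*

*Proof.* Fix $v\in X$ and $\delta>0$. Under (i), $f_n(v)\le f(x,v,\bar\lambda)+\delta e$ for large $n$. This gives (F2), and (F3) with $z=y$.

Under (ii), for large $n$,
$$f_n(v)\le-f(v,x_n,\lambda_n)\le-f(v,x,\bar\lambda)+\delta e,\tag{1}$$
which gives (F2). Let $f(x,y,\bar\lambda)\in P$. For small $t\in(0,1)$, the point $z=x+t(y-x)$ satisfies $f(z,y,\bar\lambda)\in P$. By (F1),
$$0\le(1-t)f(z,x,\bar\lambda)+tf(z,y,\bar\lambda),$$
so $-f(z,x,\bar\lambda)\in P$. Now (1) with $v=z$ and small $\delta$ gives (F3). ■

For $J:X\to\mathbb R$ put $f_J(x,y,\lambda)=(J(y)-J(x))e$. For both choices of $P$, the corresponding problem is the quasioptimization problem of finding $x\in E(\lambda)$ that minimizes $J$ on $K_2(x,\lambda)$.

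**Theorem 3.2.** *Assume (H). For the weak problem as well as for the strong one, the following are equivalent.*

(a) *(E) holds and $K_2$ is tangentially lower semicontinuous.*

(b) *(QEP) is conditionally well-posed for every admissible $f$.*

(c) *(QEP) is conditionally well-posed for $f=f_J$, for every convex Lipschitz $J:X\to\mathbb R$.*

*Proof.* (a)$\Rightarrow$(b). By (E), an asymptotically solving net has a cluster point $x\in E(\bar\lambda)$. We must show that $x\in S$.

First we find an asymptotically solving *sequence* converging to $x$. For each $k$, the point $x$ lies in the $\tau$-closure of $R_k=\bigcup_{\lambda\in N_k}\Pi(\lambda,1/k)$. For the norm topology, pick $x_k\in R_k$ with $\|x_k-x\|<1/k$.

For the weak topology we follow Whitley's argument [16]. Given $x_1,\dots,x_{k-1}$, put $Z_k=\operatorname{span}\{x,x_1,\dots,x_{k-1}\}$. Choose a finite subset $\Phi_k\supseteq\Phi_{k-1}$ of the dual unit ball, with $\Phi_0=\emptyset$, such that
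$$\max_{\ell\in\Phi_k}|\ell(v)|\ge\|v\|/2\quad\text{for all }v\in Z_k .$$
Then pick $x_k\in R_k$ with $|\ell(x_k-x)|<1/k$ for all $\ell\in\Phi_k$. If $x'$ is a weak cluster point of $\{x_k\}$, then $x'-x$ lies in the norm closure of $\bigcup_kZ_k$ and is annihilated by $\bigcup_k\Phi_k$. Hence $x'=x$. By (E), every subnet of $\{x_k\}$ has a cluster point, so $x_k\rightharpoonup x$.

We thus have $x_n\in\Pi(\lambda_n,1/n)$ with $(x_n,\lambda_n)\to(x,\bar\lambda)$. Suppose that $f(x,y,\bar\lambda)\in P$ for some $y\in K_2(x,\bar\lambda)$. Then $y\neq x$ by (F1). By (F3), there are $z\in(x,y]$ and $\varepsilon>0$ such that $f_n(z)+\varepsilon e\in P$ along a subsequence. Proposition 2.1 shows that $z$ is not in the tangential limit of this subsequence. But $z\in K_2(x,\bar\lambda)\setminus\{x\}$ by (H), which contradicts (a).

(b)$\Rightarrow$(c). A convex Lipschitz function is weakly lower semicontinuous. So $f_J$ is admissible by Proposition 3.1 (i).

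(c)$\Rightarrow$(a). Taking $J=0$ gives (E). Suppose that $(x_n,\lambda_n)\to(x,\bar\lambda)$ in $\Gamma$ and that some $y\in K_2(x,\bar\lambda)\setminus\{x\}$ is not in $\operatorname{Tl}(M_n,x_n)$. Proposition 2.3 (i) yields a convex Lipschitz $J$ and a subsequence that is asymptotically solving for $f_J$. Its limit $x$ is not a solution, because $J(y)<J(x)$. This contradicts (c). ■

**Remark 3.2.** The necessity parts do not rest on unsolvable problems. If $E(\bar\lambda)$ has at least two points, then (b) in either theorem, and (c) in Theorem 3.1, may be replaced by: *every solvable problem of the class is well-posed under perturbations.*

Indeed, each counterexample above has the form $f=\varphi e$. It comes with an asymptotically solving net that either has no cluster point in $E(\bar\lambda)$ or converges to some $x\notin S$. Choose $x^\circ\in E(\bar\lambda)$, with $x^\circ\ne x$ in the second case, and replace $\varphi(x^\circ,y,\lambda)$ by its positive part. This preserves joint upper semicontinuity in Theorem 3.1, and (F1) and Proposition 3.1 (i) in Theorem 3.2. Now $x^\circ$ is a solution, while the same net still violates well-posedness.

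For the norm topology, lower semicontinuity of $K_2$ implies the tangential property. The converse fails, even if one looks only at test points close to $x$.

**Example 3.1.** Let $X=\mathbb R^2$, $\Lambda=[0,1]$ and $\bar\lambda=0$. Let $K_1$ be constantly the closed unit disc, and let
$$K_2(x,\lambda)=x+\{v:\ v_2\ge0,\ \lambda(v_1^2-v_2)\le0\}.$$
No point $x+(t,0)$ with $t\ne0$ is a limit of points of $K_2(x,\lambda)$ as $\lambda\downarrow0$. So $K_2|_\Gamma$ is lower semicontinuous at no point $(x,0)$.

However, let $y=x+v\in K_2(x,0)$. Then $M_n$ contains $x_n+sv+(0,s^2v_1^2)$, which is within $\|x_n-x\|+s^2v_1^2$ of $(1-s)x+sy$. Hence (a) of Theorem 3.2 holds. Every solvable admissible problem is well-posed under perturbations, although, by Theorem 3.1 and Remark 3.2, some solvable $C$-usc problem is not.

**Example 3.2.** Let $X=\ell^2$ with the weak topology, closed unit ball $U$ and unit vectors $u_n$. Let $K_1=K_2=K$ be independent of $\lambda$, with
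$$K(x)=\{y:\|y\|\le3-2\|x\|\}.$$
Then $E\equiv U$, and $U\subseteq K(x)$ for $x\in U$. Since $K(u_n)=U$ and $K(0)=3U$, the map $K$ is neither weakly lower semicontinuous nor Mosco continuous along $u_n\rightharpoonup0$.

Nevertheless, for $x\in U$ and $y\in K(x)$ we have $(1-s)x+sy\in U$ for small $s>0$. This is clear if $\|x\|<1$, and $K(x)=U$ if $\|x\|=1$. So Theorem 3.2 applies, for instance to $f(x,y)=\langle Fx,y-x\rangle$ with any monotone hemicontinuous $F:X\to X$.

## 4. WELL-POSEDNESS WITHOUT COMPACTNESS

In infinite dimensions, (E) is very restrictive for the norm topology, and for the weak topology it yields only weak convergence. We now obtain norm convergence without (E), for bifunctions satisfying a vector form of Browder's condition $(S)_+$ (see [8]).

In this section $X$ is reflexive and well-posedness refers to the norm topology. By [15], $X$ has an equivalent locally uniformly convex norm. We use such a norm, so that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $\|x_n-x\|\to0$. Tangential limits do not depend on the choice of equivalent norm.

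**Definition 4.1.** The bifunction $f$ is of *class $(S)_+$* if it is admissible for the norm topology and if every sequence $(x_n,\lambda_n)\in\Gamma$ with $\lambda_n\to\bar\lambda$ and $x_n\rightharpoonup x$ satisfies (F2) and

(F4) if $\|x_n-x\|\not\to0$, then there is $\varepsilon>0$ with $f_n(x)+\varepsilon e\in P$ for infinitely many $n$.

For example, let $f$ satisfy (F1) and Proposition 3.1 (ii) for the weak topology. Suppose also that, for some $c>0$,
$$f(x,y,\lambda)+f(y,x,\lambda)\le-c\|x-y\|^2e .$$
As in (1), for each $\delta>0$ we get $f_n(x)\le(\delta-c\|x_n-x\|^2)e$ for large $n$. So $f$ is of class $(S)_+$.

**Theorem 4.1.** *Assume (H), with $X$ reflexive and $\bigcup_\lambda E(\lambda)$ bounded. For the weak problem as well as for the strong one, the following are equivalent.*

(a) *For every sequence $(x_n,\lambda_n)\in\Gamma$ with $\lambda_n\to\bar\lambda$ and $x_n\rightharpoonup x$,*

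  (a$_1$) $x\in\operatorname{Tl}(M_n,x_n)$;

  (a$_2$) *if $\|x_n-x\|\to0$, then $x\in E(\bar\lambda)$ and $K_2(x,\bar\lambda)\subseteq\operatorname{Tl}(M_n,x_n)$.*

(b) *(QEP) is conditionally well-posed for every $f$ of class $(S)_+$.*

(c) *(QEP) is conditionally well-posed for $f=f_J$, for every $J\in\mathcal J$.*

*Proof.* (a)$\Rightarrow$(b). Let $\{x_n\}$ be an asymptotically solving sequence. It is bounded, so we may assume that $x_n\rightharpoonup x$. If $\|x_n-x\|\not\to0$, then (F4) and Proposition 2.1 with $z=x$ give a subsequence that violates (a$_1$). Hence $\|x_n-x\|\to0$, and $x\in E(\bar\lambda)$ by (a$_2$). The last paragraph of the proof of (a)$\Rightarrow$(b) in Theorem 3.2, with (a$_2$) in place of (a), shows that $x\in S$.

Thus every asymptotically solving sequence has a subsequence converging to a point of $S$. In particular, $S$ is compact. Moreover, every open set containing $S$ contains $\bigcup_{\lambda\in N_k}\Pi(\lambda,1/k)$ for some $k$. Therefore every asymptotically solving net clusters at a point of $S$.

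(b)$\Rightarrow$(c). Let $J=\|\cdot\|^2+h\in\mathcal J$. By Proposition 3.1 (i), $f_J$ is admissible for both topologies. Suppose that $x_n\rightharpoonup x$ and that no $\varepsilon$ as in (F4) exists. Then $\limsup_nJ(x_n)\le J(x)$. Both summands of $J$ are weakly lower semicontinuous, so $\|x_n\|\to\|x\|$ and hence $\|x_n-x\|\to0$. Thus $f_J$ is of class $(S)_+$.

(c)$\Rightarrow$(a). If (a$_1$) fails, Proposition 2.3 (iii) gives $J\in\mathcal J$ and an asymptotically solving sequence for $f_J$ that converges weakly to $x$ and stays away from $x$ in norm. It has no norm cluster point, contrary to (c).

Now let $\|x_n-x\|\to0$. Since $0\le D_x$ and $D_x(x_n)\to0$, the sequence is asymptotically solving for $J=D_x$. So (c) gives $x\in E(\bar\lambda)$. Let $y\in K_2(x,\bar\lambda)$. If $y=x$, then $y\in\operatorname{Tl}(M_n,x_n)$ by (a$_1$). If $y\ne x$ and $y\notin\operatorname{Tl}(M_n,x_n)$, Proposition 2.3 (ii) gives an asymptotically solving sequence whose limit $x$ is not a solution. This again contradicts (c). ■

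**Remark 4.1.** If $E(\bar\lambda)$ has at least two points, it is again enough to require (b) for solvable problems. The modification in Remark 3.2 preserves (F4), because a subsequence that converges weakly to $x$ and stays away from $x$ in norm equals $x^\circ$ only finitely often.

The next example shows that (a$_1$) does not follow from (a$_2$).

**Example 4.1.** Let $X=\ell^2$, $\Lambda=\{0\}\cup\{1/n:n\ge1\}$ and $\bar\lambda=0$. For $i=1,2$, put $K_i(x,1/n)=\{u_n\}$ and $K_i(x,0)=\{0\}$. Then (a$_2$) holds, and Theorem 3.2 applies for the weak topology. But $d(\{u_n\},(1-s)[0,u_n])=s$, so (a$_1$) fails. For every $f$ satisfying (F1), the solutions $u_n$ of the perturbed problems have no norm cluster point.

## 5. WELL-POSEDNESS FOR PROBLEMS WITH FUNCTIONAL CONSTRAINTS

Theorem 4.1 asks very little along weakly convergent sequences. As a result, one can treat constraints that depend on the unknown in a merely norm continuous way.

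Let $X$ be reflexive and let $\bar\lambda$ have a countable base of neighborhoods. Let $Q\subseteq X$ be bounded, closed and convex. For $i=1,\dots,m$, let $\Psi_i:Q\to\mathbb R$ be convex and lower semicontinuous, and let $g_i:X\times\Lambda\to\mathbb R$. Put
$$K_1(x,\lambda)=K_2(x,\lambda)=\{y\in Q:\ \Psi_i(y)\le g_i(x,\lambda),\ i=1,\dots,m\}.$$

**Theorem 5.1.** *Assume that*

(i) *each $g_i$ is continuous in $X\times\{\bar\lambda\}$ for the norm topology;*

(ii) *there are $y_0\in Q$ and $\sigma>0$ such that $\Psi_i(y_0)+\sigma\le g_i$ on $Q\times\Lambda$ for all $i$.*

*Then every solvable weak or strong problem with $f$ of class $(S)_+$ is well-posed under perturbations in the norm topology.*

*Proof.* We verify (a) of Theorem 4.1. Let $(x_n,\lambda_n)\in\Gamma$, $\lambda_n\to\bar\lambda$ and $x_n\rightharpoonup x$. We claim that $d(y,M_n)\to0$ whenever $y\in Q$ and
$$\Psi_i(y)\le\liminf_ng_i(x_n,\lambda_n)\quad\text{for all }i.\tag{2}$$
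Indeed, fix $t\in(0,1)$. For large $n$ we have $\Psi_i(y)\le g_i(x_n,\lambda_n)+t\sigma$. By (ii),
$$\Psi_i\big((1-t)y+ty_0\big)\le g_i(x_n,\lambda_n)-t^2\sigma .$$
So $(1-t)y+ty_0\in M_n$ for large $n$, and the claim follows.

The point $x$ lies in $Q$. It satisfies (2), because $\Psi_i$ is weakly lower semicontinuous and $\Psi_i(x_n)\le g_i(x_n,\lambda_n)$. This proves (a$_1$). If $\|x_n-x\|\to0$, the right-hand side of (2) equals $g_i(x,\bar\lambda)$. Then $x\in E(\bar\lambda)$, and the claim applies to every $y\in K_2(x,\bar\lambda)$. This proves (a$_2$). ■

Neither weak continuity of the $g_i$ nor a small Lipschitz constant is required. In the following example, (E) fails for both topologies.

**Example 5.1.** Let $X=\ell^2$, $Q=3U$, $m=1$, $\Psi_1=\|\cdot\|$ and $g_1(x,\lambda)=\max\{1,2\|x\|-3\}$. The hypotheses of Theorem 5.1 hold with $y_0=0$ and $\sigma=1$. Here
$$E(\bar\lambda)=U\cup\{x:\|x\|=3\},$$
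which is neither norm compact nor weakly closed. So the theorems of [5] apply in neither topology. Still, by Theorem 5.1, every solvable quasivariational inequality with these constraints and a strongly monotone hemicontinuous operator $F:X\to X$ is well-posed under perturbations in the norm topology.
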